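# The Limits of the Fully Bayesian Evidential Route to Asymptotic Bayes Optimality under Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Chen, Zhu & Evans (2026) showed that relative belief multiple testing with a normal or uniform prior attains the Bayes oracle risk when the prior scale is tuned or estimated. They suggested placing a hyperprior on the scale instead. We determine how far this can succeed in the univariate two-groups model with signal proportion $p_n=n^{-\beta+o(1)}$, for bounded symmetric prior shapes $g$ whose scale family has monotone likelihood ratio.

If hyperpriors may depend on $n$, there are exactly two possibilities. When $-\log g(u)=o(\log^2u)$, one sequence of hyperpriors attains the oracle risk for all $\beta<1$ and all signal strengths. For every other shape in the class, including the normal, uniform and Laplace, the range $\beta<1/2$ is attainable and no range $\beta<b$ with $b>1/2$ is.

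A hyperprior that does not depend on $n$ attains the oracle risk for at most one $\beta$. Its worst-case risk over $\beta$ is at least that of inflating the squared oracle threshold by $5/4$. Student's $t_4$ prior attains this bound.

## 1. Introduction

### 1.1. Background

A multiple testing rule is asymptotically Bayes optimal under sparsity (ABOS) if its expected number of errors is asymptotically that of the Bayes oracle (Bogdan et al., 2011). The one-group priors first shown to have this property were heavy-tailed (Ghosh & Chakrabarti, 2017). Liang et al. (2026) showed that a normal prior suffices if one rejects whenever the posterior density at zero falls below the prior density there.

The scale of their prior must be matched to the unknown sparsity, and they estimate it from the data. However, the relative belief ratio is meant to measure how the data change beliefs, and this reading is strained when the prior is itself computed from the data. Their discussion names a hyperprior as the alternative, and also asks which priors are compatible with ABOS. We study these two questions together, for the shapes in Assumption 4.1. We make three contributions.

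1. **A lower bound over all hyperpriors.** Unless the tails of $g$ are heavier than every lognormal tail, no sequence of hyperpriors is ABOS for all signal strengths on a range $0<\beta<b$ with $b>1/2$. In particular, the empirical Bayes theorems of Liang et al. have no fully Bayesian counterpart for the normal or uniform prior.
2. **Matching constructions.** Finitely supported hyperpriors depending only on $g$ and $n$ reach $b=1/2$ for these shapes, and $b=1$ for all remaining shapes in the class.
3. **The exact cost of a fixed hyperprior.** If the hyperprior does not depend on $n$, the best worst-case risk corresponds to multiplying the squared oracle threshold by $5/4$.

### 1.2. Problem Setting

We observe independent $X_i\sim N(\mu_i,1)$ and test $H_{0i}:\mu_i=0$ for $i=1,\dots,n$. The means are generated independently from $(1-p)\delta_0+pN(0,\sigma^2)$, so that
$$X_i\overset{\text{i.i.d.}}{\sim}(1-p)N(0,1)+pN(0,1+\sigma^2).$$
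The Bayes risk $R_n$ of a rule is its expected total number of type I and type II errors.

## 2. The Asymptotic Framework

**Definition 2.1.** A sequence $(p_n,\sigma_n)$ has *type* $(\beta,C)\in(0,1)\times(0,\infty)$ if $p_n=n^{-\beta+o(1)}$ and $2\log(1/p_n)/\sigma_n^2\to C$. We call $\beta$ its *exponent*.

This is the framework of Bogdan et al. (2011) with polynomial sparsity, and $C$ indexes the signal strength. They showed that the oracle risk is
$$np_n\Psi(C)(1+o(1)),\qquad \Psi(c):=2\Phi(\sqrt c)-1.$$

**Definition 2.2.** A rule is ABOS along a sequence of type $(\beta,C)$ if $R_n/(np_n)\to\Psi(C)$. It is *ABOS at $(\beta,C)$* if this holds along every sequence of that type.

## 3. Review of Existing Results

Relative belief multiple testing was developed by Evans & Tomal (2018), following Evans (2015). The closest work is Liang et al. (2026). For normal and uniform priors, they prove ABOS with a scale of order $p_n^{-1}\sqrt{\log(1/p_n)}$. Their Theorems 5.8 and B.4 prove it with an estimated scale whenever $p_n\propto n^{-\beta}$ and $0<\beta<1$. We know of no ABOS result, positive or negative, for relative belief with a nondegenerate hyperprior.

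More is known for rules that use the posterior alone. Paul & Chakrabarti (2022) obtain near and exact ABOS for heavy-tailed global-local priors, with hyperpriors supported on suitable intervals. Paul et al. (2025) and Banerjee et al. (2026) obtain optimal frequentist testing risks for horseshoe-type priors under unknown sparsity. These results do not transfer to relative belief, where the hyperprior also enters through the prior density at zero.

On the negative side, Bhattacharya et al. (2016) prove suboptimal posterior contraction for normal and Laplace priors. Their results concern estimation, and require the hyperprior density to be bounded above, and bounded below near zero. We impose no such condition. Indeed, our constructions show that an unrestricted hyperprior can repair a normal prior over half the range of exponents.

The exponent $1/2$ is familiar in signal detection as the point where sums of squares lose their power (see Donoho & Jin, 2004). Here the signals are detectable for every $\beta<1$, and for a non-normal shape the posterior depends on more than the sum of squares. The lower bound must show that no hyperprior can use this further information.

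## 4. Preliminaries on Relative Belief with a Hyperprior

The working prior is
$$\mu_i=\tau V_i,\qquad V_i\overset{\text{i.i.d.}}{\sim}g,\qquad \tau\sim\Pi_n,$$
where $\tau>0$ is independent of the $V_i$ and $\Pi_n$ does not depend on the data.

**Assumption 4.1.** The density $g$ is even, nonincreasing on $[0,\infty)$, and finite and continuous at zero. The function $h(v)=-\log g(e^v)\in(-\infty,\infty]$ is convex.

Convexity of $h$ says that the scale family has monotone likelihood ratio in $|\mu_i|$. We measure the tails by
$$\Lambda(g)=\limsup_{u\to\infty}\frac{-\log g(u)}{\log^2u}\in[0,\infty].$$
Every even log-concave density satisfies Assumption 4.1 with $\Lambda=\infty$. The Student $t$ and generalized double Pareto densities satisfy it with $\Lambda=0$. Lognormal-type tails, $g(u)\propto\exp\{-\lambda(\log_+|u|)^2\}$, give $\Lambda=\lambda$.

The prior density of $\mu_i$ at zero is $g(0)\int\tau^{-1}d\Pi_n$. By a *hyperprior* we mean a probability measure for which this is finite, so that the relative belief ratio is defined. Put
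$$a=a_n=\Big(\int\tau^{-1}d\Pi_n\Big)^{-1},\qquad \nu(d\tau)=a\tau^{-1}\Pi_n(d\tau).$$
Then $\nu$ is a probability measure with mean $a$. Every probability measure on $(0,\infty)$ with finite mean arises in this way. For $V\sim g$, define
$$K_x(u)=\cosh(xu)e^{-u^2/2},\qquad B_\tau(x)=\mathbb E K_x(\tau V),\qquad D_\tau(x)=\tau B_\tau(x)=\int g(u/\tau)K_x(u)\,du.$$
The density of $X_i$ given $\tau$ is $m_\tau=\varphi B_\tau$. For $\mathbf y\in\mathbb R^{n-1}$, let $L_{\mathbf y}(\tau)=\prod_jB_\tau(y_j)$. Write $\langle\cdot\rangle_{\mathbf y}$ for expectation under the probability measure proportional to $L_{\mathbf y}\,d\nu$.

**Proposition 4.2.** *Under Assumption 4.1,*
$$\mathrm{RB}(\mu_i=0\mid X_1,\dots,X_n)=\frac{a}{\langle D_\tau(X_i)\rangle_{\mathbf X_{-i}}}.$$
*Almost surely, the rule $\mathrm{RB}<1$ rejects exactly when $|X_i|>T_n(\mathbf X_{-i})$. The threshold $T_n\ge0$ is determined by*
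$$T_n(\mathbf y)<x\iff W_{\mathbf y}(x):=\int\{D_\tau(x)-a\}L_{\mathbf y}(\tau)\,\nu(d\tau)>0\qquad(x>0).\tag{1}$$

*Remark 4.3.* Allowing $\int\tau^{-1}d\Pi_n=\infty$ would not help. The ratio must then be defined as a limit over the events $\{|\mu_i|<\varepsilon\}$. Their prior probability divided by $\varepsilon$ diverges by Fatou's lemma, while the part with $\tau>\eta$ has probability at most $2\varepsilon g(0)/\eta$. Conditionally on these events, the whole mean vector therefore tends to zero, and the limiting ratio is the same for every $i$. A rule that rejects all hypotheses or none has risk at least $np_n(1+o(1))$.

## 5. ABOS via Relative Belief with an Arbitrary Sequence of Hyperpriors

All proofs are in the appendices. Our lower bound says that a light-tailed rule which is optimal for dense signals cannot adapt between exponents above $1/2$.

**Theorem 5.1.** *Suppose Assumption 4.1 holds and $\Lambda(g)>0$. Let $1/2<\beta_1<\beta_2<1$ and*
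$$C_0=\frac{1152}{\Lambda(g)(\beta_1-1/2)^2}.$$
*There is $\beta_0=\beta_0(g,\beta_1)>0$ with the following property. Consider any sequence of hyperpriors whose relative belief rule*

1. *is ABOS along some sequence with exponent less than $\beta_0$, and*
2. *has $R_n=O(np_n)$ along some sequence with exponent $\beta_2$.*

*Then, along every sequence of type $(\beta_1,C)$ with $C>C_0$,*
$$\limsup_{n\to\infty}\frac{R_n}{np_n}\ge\Psi\Big(\frac{\beta_2}{\beta_1}C\Big)>\Psi(C).$$

*Remark 5.2.* For the normal, uniform and Laplace priors, $C_0=0$. The bound is the limiting risk of the deterministic threshold $\sqrt{2\beta_2\log n}$. If conditions 1 and 2 hold for $\beta_2$ arbitrarily close to one, the bound becomes that of the universal threshold $\sqrt{2\log n}$.

Both the exponent $1/2$ and the tail condition are sharp.

**Theorem 5.3.** *Suppose Assumption 4.1 holds. Let $\beta^*=1$ if $\Lambda(g)=0$, and $\beta^*=1/2$ otherwise. There are finitely supported hyperpriors $\Pi_n$, depending only on $g$ and $n$, whose relative belief rule is ABOS at every $(\beta,C)\in(0,\beta^*)\times(0,\infty)$.*

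Applying Theorem 5.1 with $1/2<\beta_1<\beta_2<b$ gives the converse, and hence the following dichotomy.

**Corollary 5.4.** *Suppose Assumption 4.1 holds, and let $0<b\le1$. Some sequence of hyperpriors is ABOS at every $(\beta,C)\in(0,b)\times(0,\infty)$ if and only if*
$$b\le\tfrac12\qquad\text{or}\qquad-\log g(u)=o(\log^2u).$$
*When $\Lambda(g)=\infty$, the condition $b\le1/2$ remains necessary even if $C$ is fixed and known.*

The lognormal boundary has a simple explanation. To register fewer than $\sqrt n$ signals, the likelihood must be evaluated at a polynomially small $\tau$, since otherwise the null observations drown them out. The signals have squared size at most of order $\log^2n$. At such a scale they reach the tail of the prior only if $-\log g(1/\tau)$ is smaller than this.

## 6. The Cost of a Fixed Hyperprior

The dependence on $n$ in Theorem 5.3 cannot be removed for any shape in the class.

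**Theorem 6.1.** *Suppose Assumption 4.1 holds and $\Pi_n=\Pi$ for all $n$. Assume that $R_n=O(np_n)$ along some sequence with exponent $\beta_2$. Then, along every sequence of type $(\beta_1,C)$ with $\beta_1<\beta_2$,*
$$\liminf_{n\to\infty}\frac{R_n}{np_n}\ge\Psi\Big(C\min\Big\{\frac54,\frac{\beta_2}{\beta_1}\Big\}\Big).$$
*In particular, the rule is ABOS for at most one exponent.*

**Theorem 6.2.** *Let $g$ be the Student $t_4$ density and let $\Pi$ have density $\tau e^{-\tau}$. Along every sequence of every type $(\beta,C)$, we have $R_n/(np_n)\to\Psi(5C/4)$.*

**Corollary 6.3.** *Fix $C$, and take $p_n=n^{-\beta}$ and $\sigma_n^2=2\beta\log n/C$. Minimizing over shapes satisfying Assumption 4.1 and over fixed hyperpriors,*
$$\min_{g,\Pi}\ \sup_{0<\beta<1}\ \limsup_{n\to\infty}\frac{R_n}{np_n}=\Psi(5C/4).$$

Indeed, either the ratio is unbounded at $\beta=1/2$, or Theorem 6.1 applies with $\beta_2=1/2$ and $\beta_1=1/4$.

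## 7. Conclusion and Discussion

Light tails suffice for relative belief testing when the scale is supplied from outside the model. Under Assumption 4.1, a hyperprior achieves the same range of exponents, for all signal strengths, only if it changes with $n$ and the prior tails are heavier than lognormal.

Three limitations remain. First, the hyperpriors in Theorem 5.3 are designed to establish sharpness, and we do not propose them for practice. Second, we do not decide whether the endpoint $\beta=1/2$ can be added when $\Lambda(g)>0$. Third, we do not treat multivariate means, or shapes such as the horseshoe that are unbounded at zero.

## References

- Banerjee, S., Castillo, I., and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.
- Bhattacharya, A., Dunson, D. B., Pati, D., and Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.
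- Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* 39, 1551–1579.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.
- Evans, M. (2015). *Measuring Statistical Evidence Using Relative Belief.* CRC Press.
- Evans, M. and Tomal, J. (2018). Measuring statistical evidence and multiple testing. *FACETS* 3.
- Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.
- Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Anal.* 12, 1133–1161.
- Karlin, S. (1968). *Total Positivity.* Stanford University Press.
- Liang, Q., Chen, H., Zhu, Z., and Evans, M. (2026). An evidential route to asymptotic Bayes optimality under sparsity. *ICML*, PMLR 306.
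- Paul, S. and Chakrabarti, A. (2022). Posterior contraction rate and asymptotic Bayes optimality for one group global-local shrinkage priors in sparse normal means problem. arXiv:2211.02472.
- Paul, S., Ghosh, P., and Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.

## A. Notations

Assumption 4.1 holds throughout, and inequalities involving $n$ are asserted for all large $n$. We write $\bar\Phi=1-\Phi$ and
$$t(\gamma)=\sqrt{2\gamma\log n},\qquad y_0=3\sqrt{\log n},\qquad s_\tau(x)=\frac{\partial\log B_\tau(x)}{\partial\log\tau}.$$

The vector $\mathbf X$ denotes the $n-1$ observations that determine the threshold. We realize it as $X_j=Z_j\sqrt{1+\sigma^2\xi_j}$, with independent $Z_j\sim N(0,1)$ and $\xi_j\sim\mathrm{Bernoulli}(p)$. Indices with $\xi_j=1$ are *signals*. Let
$$\mathcal E_n=\Big\{\max_j|Z_j|\le y_0,\ \sum_j\xi_j\le2np\Big\}.$$
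In all our settings $np$ grows polynomially and $\sigma^2=O(\log n)$. Gaussian and Chernoff bounds then give $\mathbb P(\mathcal E_n^c)\le n^{-3}$. On $\mathcal E_n$ we have $\max_jX_j^2=O(\log^2n)$.

## B. Preliminary Results

### B.1. Proof of Proposition 4.2

With $L=L_{\mathbf X_{-i}}$, the posterior density of $\mu_i$ at zero is
$$\frac{g(0)\int\tau^{-1}L\,d\Pi_n}{\int B_\tau(X_i)L\,d\Pi_n}=\frac{g(0)}{\langle D_\tau(X_i)\rangle_{\mathbf X_{-i}}}.$$
The prior density is $g(0)/a$. The function $W_{\mathbf y}$ is even, continuous, and strictly increasing to infinity on $[0,\infty)$. Take $T_n(\mathbf y)=\inf\{x\ge0:W_{\mathbf y}(x)>0\}$. ∎

### B.2. Risks and Thresholds

**Lemma B.1.** *Along a sequence of type $(\beta,C)$, write $T_n=T_n(\mathbf X)$.*

- *(a) If $R_n=O(np_n)$, then $\mathbb P(T_n<t(\gamma))\to0$ for every $\gamma<\beta$.*
- *(b) If $\mathbb P(T_n<t(\gamma))\to0$, then $\liminf R_n/(np_n)\ge\Psi(C\gamma/\beta)$. This also holds along subsequences.*
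- *(c) If the rule is ABOS, then $\mathbb P(T_n<t(\gamma))\to1$ for every $\gamma>\beta$.*
- *(d) If $\mathbb P(T_n^2<2\log(1/p_n))=o(p_n)$ and $T_n^2/(2\log n)\to\gamma$ in probability, then $R_n/(np_n)\to\Psi(C\gamma/\beta)$.*

*Proof.* The threshold is independent of the observation being tested, so
$$\frac{R_n}{np_n}=\frac{1-p_n}{p_n}\,\mathbb E\,2\bar\Phi(T_n)+\mathbb E\,\Psi\Big(\frac{T_n^2}{1+\sigma_n^2}\Big).$$
Part (a) follows from $\bar\Phi(t(\gamma))=n^{-\gamma+o(1)}$. Part (b) follows from $t(\gamma)^2/(1+\sigma_n^2)\to C\gamma/\beta$.

For (c), suppose $\mathbb P(T_n\ge t(\gamma))\ge\varepsilon$ infinitely often. By (a), the upper limit of the second term is then at least $(1-\varepsilon)\Psi(C)+\varepsilon\Psi(C\gamma/\beta)>\Psi(C)$, a contradiction.

For (d), use $\bar\Phi(\sqrt{2\log(1/p_n)})=o(p_n)$ and bounded convergence. ∎

### B.3. The Marginal Likelihood

The next two lemmas use classical tools: Khinchine's representation of unimodal densities, and single crossing arguments from total positivity (Karlin, 1968).

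**Lemma B.2.** *There are positive constants $c_1,c_2,c_3,v_0$ and $\kappa\le1$, depending only on $g$, for which the following hold.*

*(i) $D_\tau(x)$ is continuous and nondecreasing in $\tau$, and*
$$B_\tau(x)\le B_\tau(0)e^{x^2/2},\qquad D_\tau(x)\le\sqrt{2\pi}\,g(0)e^{x^2/2},\qquad D_\tau(x)\ge g(x/\tau)e^{(x^2-1)/2}\quad(x\ge1).$$
*The function $B_\tau$ is log-convex, and $B_\tau(0)<1$. It is a power series in $x^2$ with positive coefficients, and for $\tau\le1$ the coefficient of $x^2$ is at least $c_1\tau^2$.*

*(ii) $-1\le s_\tau(x)\le x^2/4$.*

*(iii) $s_\tau(x)$ is nondecreasing in $|x|$, and $s_\tau(2)-s_\tau(1)\ge c_1\tau^2e^{-c_2\tau^2}$.*

*(iv) $\mathbb E|V|^\kappa<\infty$, and $\mathbb P(|V|>u)\le ug(u)/\kappa$ for $u\ge v_0$. Moreover,*
$$s_\tau(x)\ge\kappa\quad\text{whenever}\quad B_\tau(x)\ge(2+1/\kappa)\cosh(\tau v_0x).$$
*If $\Lambda(g)>0$, then $u^rg(u)$ is eventually nonincreasing for every $r$, so $V$ has all moments.*

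*(v) For $\tau\le1$, $y\ge1$ and $|x|\le y$,*
$$|s_\tau(x)|+|B_\tau(x)-1|\le c_3y^2\big\{\mathbb E\min(\tau^2V^2,1)+e^{y^2/2}\,\mathbb P(\tau|V|>1/y)\big\}.$$

*Proof.* (i) Since $g$ is a mixture of centered uniform densities, $m_\tau(x)\le m_\tau(0)$. This is the first inequality. Monotonicity and the other two inequalities follow from $D_\tau(x)=\int g(u/\tau)K_x(u)\,du$, restricting to $x-1\le|u|\le x$ for the last. The function $B_\tau$ is the Laplace transform of a positive measure, hence log-convex. For the power series, expand $\cosh$. The coefficient of $x^2$ is $\frac12\mathbb E[\tau^2V^2e^{-\tau^2V^2/2}]$.

(ii) The lower bound is the monotonicity of $D_\tau$. With $\mu=\tau V$, the upper bound follows from
$$\tau\partial_\tau B_\tau(x)=\mathbb E[\mu K_x'(\mu)]=\mathbb E[\mu(x-\mu)e^{x\mu-\mu^2/2}]\le\tfrac14x^2B_\tau(x).$$

(iii) On $(0,\infty)$, define the probability measures $G(dv)=2g(v)\,dv$ and $Q(dv)=-2v\,dg(v)$. Fubini's theorem gives $D_\tau(x)=\int w^{-1}\int_0^{\tau w}K_x(u)\,du\,Q(dw)$. Differentiating in $\tau$,
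$$1+s_\tau(x)=\frac{\int K_x(\tau w)\,Q(dw)}{\int K_x(\tau v)\,G(dv)}.\tag{2}$$
The measure $Q$ has the nondecreasing density $q(v)=h'(\log v)$ with respect to $G$, apart from a possible atom at the right endpoint of the support. Hence $\Gamma=G\otimes Q-Q\otimes G$ is nonnegative on $\{v<w\}$. It is nonzero there, since otherwise $q\equiv1$ and $g(v)\propto1/v$.

For $0\le x<y$, the function $\zeta(u)=\cosh(yu)/\cosh(xu)$ is increasing on $[0,\infty)$. By (2),
$$s_\tau(y)-s_\tau(x)=\frac{\int_{v<w}K_x(\tau v)K_x(\tau w)\{\zeta(\tau w)-\zeta(\tau v)\}\,d\Gamma}{B_\tau(x)B_\tau(y)}\ge0.$$
For $(x,y)=(1,2)$ we have $\zeta=2\cosh-1/\cosh$, so $\zeta(\tau w)-\zeta(\tau v)\ge\tau^2(w^2-v^2)$. Also $K_1(u)\ge e^{-u^2/2}$, and the denominator is at most $e^{5/2}$. Restricting the integral to a bounded set of positive $\Gamma$-measure gives the stated bound.

(iv) If the support is bounded, take $v_0$ beyond it and $\kappa=1$. The claims then hold trivially or vacuously.

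Otherwise, integrability of $g$ and monotonicity of $q$ give $q\ge1+2\kappa$ on some $[v_0,\infty)$. Thus $g(v)\le g(u)(u/v)^{1+2\kappa}$ for $v\ge u\ge v_0$, which yields the moment and tail bounds. By (2),
$$1+s_\tau(x)\ge(1+2\kappa)\{1-\cosh(\tau v_0x)/B_\tau(x)\},$$
which yields the bound on $s_\tau$. Finally, a bounded $q$ would force $\Lambda(g)=0$. So $\Lambda(g)>0$ implies $q\to\infty$, and the last claim follows.

(v) For $|u|\le1/y$, both $|uK_x'(u)|$ and $|K_x(u)-1|$ are at most $4y^2u^2$. For all $u$, both are at most $5y^2e^{y^2/2}$. Take expectations and use $B_\tau(x)\ge B_1(0)>0$. ∎

**Lemma B.3.** *Let $x>0$ and $D_{\tau_*}(x)=a$. Suppose $\Delta=\log(L_{\mathbf y'}/L_{\mathbf y})$ satisfies*
$$(\tau-\tau_*)\{\Delta(\tau)-\Delta(\tau_*)\}\ge0\quad\text{for all }\tau.$$
*Then $T_n(\mathbf y)<x$ implies $T_n(\mathbf y')<x$.*

*Consequently, if $R_n=O(np_n)$ along a sequence with exponent $\beta_2$, then pure noise satisfies*
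$$\mathbb P(T_n(\mathbf Z)<t(\gamma))\to0\quad\text{for every }\gamma<\beta_2.\tag{3}$$

*Proof.* We have $\{D_\tau(x)-a\}\{e^{\Delta(\tau)}-e^{\Delta(\tau_*)}\}\ge0$ for all $\tau$. Integrating against $L_{\mathbf y}\,d\nu$ gives $W_{\mathbf y'}(x)\ge e^{\Delta(\tau_*)}W_{\mathbf y}(x)$, and (1) applies.

If $T_n(\mathbf Z)<x$, then $D_\tau(x)>a$ for some $\tau$. Since $D_\tau(x)\to0$ as $\tau\to0$, a crossing point $\tau_*$ exists. As $|X_j|\ge|Z_j|$, Lemma B.2(iii) shows that $\log(L_{\mathbf X}/L_{\mathbf Z})$ is nondecreasing. Hence $T_n(\mathbf X)<x$, and (3) follows from Lemma B.1(a). ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

We show that an undetectable perturbation of pure noise pushes the rule toward rejection at least as much as all the signals do. Put $\delta=(\beta_1-1/2)/8$, so that $C_0=18/(\Lambda\delta^2)$. Fix $\gamma\in(\beta_1,\beta_2)$ and let $x=t(\gamma)\ge\sqrt{\log n}$.

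*Locating the crossing point.* Choose $u_0,\varepsilon\in(0,1]$ with $g(u_0)>0$ and $4c_2\varepsilon^2\le\delta$. Set $\bar\tau=\varepsilon\sqrt{\log n}$ and $\beta_0=u_0\varepsilon/5$.

By condition 1 and Lemma B.1(c), $T_n(\mathbf y)<t(\beta_0)$ for some $\mathbf y$. By (1) and Lemma B.2(i), this forces $a_n\le\sqrt{2\pi}\,g(0)n^{\beta_0}$. On the other hand,
$$D_{\bar\tau}(x)\ge g(u_0)\int_{u_0\bar\tau/2}^{u_0\bar\tau}e^{xu/2}\,du\ge n^{u_0\varepsilon/4}>a_n.$$
Thus $D_{\tau_*}(x)=a_n$ for some $\tau_*\le\bar\tau$.

*Bounding the effect of one signal.* Let $y=3\log n/\sqrt C$. Then $\max_j|X_j|\le y$ with probability tending to one.

Choose $\lambda<\Lambda$ with $C>18/(\lambda\delta^2)$, and points $u_r\to\infty$ with $g(u_r)\le e^{-\lambda\log^2u_r}$. From now on we work along $n=\lceil u_r^{2/\delta}\rceil$. Since $\lambda\delta^2/4>9/(2C)$, we have $y^2u_r^3g(u_r)/\kappa\le e^{-y^2/2}$.

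For $\tau\le n^{-\delta}$ we have $1/(\tau y)\ge u_r$. Lemma B.2(iv), with the eventual monotonicity of $u^3g(u)$, gives
$$\mathbb P(\tau|V|>1/y)\le\tau^2y^2u_r^3g(u_r)/\kappa\le\tau^2e^{-y^2/2}.$$
By part (v), $s_\tau(y)-s_\tau(0)=O(y^2\tau^2)$ uniformly on this range. By part (iii), $s_\tau(2)-s_\tau(1)$ is at least a constant times $\tau^2$ there.

For $n^{-\delta}\le\tau\le2\bar\tau$, parts (ii) and (iii) give
$$s_\tau(y)-s_\tau(0)\le1+y^2/4,\qquad s_\tau(2)-s_\tau(1)\ge c_1n^{-3\delta}.$$
Combining the two ranges,
$$s_\tau(y)-s_\tau(0)\le n^{4\delta}\{s_\tau(2)-s_\tau(1)\}\qquad(0<\tau\le2\bar\tau).\tag{4}$$

Now let $\tau'<\tau''$ with $\tau'\le\bar\tau$, and put $\psi=\log(B_{\tau''}/B_{\tau'})$. This function is even and nondecreasing on $[0,\infty)$. We claim that
$$\psi(y)-\psi(0)\le n^{4\delta}\{\psi(2)-\psi(1)\}.\tag{5}$$
If $\tau''\le2\bar\tau$, integrate (4) in $\log\tau$. Otherwise, integration over $[\bar\tau,2\bar\tau]$ gives $\psi(2)-\psi(1)\ge c_1n^{-3\delta}\log2$, while Lemma B.2(i) gives $\psi(y)-\psi(0)\le y^2/2$. So (5) holds in both cases, uniformly in $\tau'$ and $\tau''$.

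*Perturbing the noise.* Construct $\mathbf Y$ from $\mathbf Z$ as follows. Independently for each $j$ with $|Z_j|\le1$, replace $Z_j$ with probability $n^{-1/2-\delta}$ by a uniform draw from $[2,3]$. The $\chi^2$-divergence of $Y_j$ from $Z_j$ is $O(n^{-1-2\delta})$. Hence the total variation distance between the laws of $\mathbf Y$ and $\mathbf Z$ tends to zero.

With probability tending to one, there are at least $n^{1/2-2\delta}$ replacements, there are at most $n^{1/2-7\delta}$ signals, and $\max_j|X_j|\le y$. On this event, every $\psi$ in (5) satisfies
$$\sum_j\{\psi(Y_j)-\psi(X_j)\}\ge n^{1/2-2\delta}\{\psi(2)-\psi(1)\}-n^{1/2-7\delta}\{\psi(y)-\psi(0)\}\ge0.$$
Taking $\{\tau',\tau''\}=\{\tau,\tau_*\}$ verifies the hypothesis of Lemma B.3 with $\mathbf y=\mathbf X$ and $\mathbf y'=\mathbf Y$. By condition 2 and (3),
$$\mathbb P(T_n(\mathbf X)<x)\le\mathbb P(T_n(\mathbf Y)<x)+o(1)=\mathbb P(T_n(\mathbf Z)<x)+o(1)\to0.$$
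Apply Lemma B.1(b) along the subsequence and let $\gamma\uparrow\beta_2$. ∎

### C.2. Proof of Theorem 5.3

Fix a small $\delta>0$ and put $t_j=t(j\delta)$. Let $\mathcal P_n(\delta)$ be the set of parameters with
$$p=n^{-\beta},\qquad3\delta\le\beta\le\beta^*-9\delta,\qquad\delta\le\sigma^2/\log n\le1/\delta.$$
Write $k=\lfloor\beta/\delta\rfloor$ and $L=L_{\mathbf X}$. All estimates below are uniform over $\mathcal P_n(\delta)$.

A *design* consists of a number $a$, finitely many scales $\tau_j\le a$ that are not all equal to $a$, and weights $w_j>0$. Its statistic is
$$W^\circ(x)=\sum_jw_jL(\tau_j)\{D_{\tau_j}(x)-a\}.$$
We will construct a design, depending only on $(g,\delta,n)$, such that
$$\mathbb P\{W^\circ(t_{k+1})<0<W^\circ(t_{k+5})\}\ge1-n^{-2}\quad\text{throughout }\mathcal P_n(\delta).\tag{6}$$

*Why (6) suffices.* Add a scale $\tau_\infty>a$ with weight $\sum_jw_j(a-\tau_j)/(\tau_\infty-a)$, and normalize. The resulting measure $\nu$ has mean $a$, so it defines a hyperprior.

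Hold $n$ fixed and let $\tau_\infty\to\infty$. Since $L(\tau)$ and $D_\tau(x)$ are bounded in $\tau$, the added term in (1) tends to zero for every data vector, at each of the finitely many points $t_j$ in use. The data densities over $\mathcal P_n(\delta)$ have a common integrable envelope. By dominated convergence, a large enough $\tau_\infty$ gives
$$\mathbb P(t_{k+1}\le T_n<t_{k+5})\ge1-2n^{-2}\quad\text{throughout }\mathcal P_n(\delta).$$
Now let $\delta=\delta_n\to0$ so slowly that this bound remains valid. Every sequence of type $(\beta,C)$ with $\beta<\beta^*$ eventually lies in $\mathcal P_n(\delta_n)$. Lemma B.1(d) then gives ABOS.

#### The design when $\Lambda(g)=0$

Take $a=\tau_0=n^{-9/\kappa}$. Lemma B.2(v) and $\mathbb E|V|^\kappa<\infty$ give
$$|s_\tau(x)|+|B_\tau(x)-1|\le n^{-4}\qquad(\tau\le\tau_0,\ |x|\le y_0).\tag{7}$$

*The score counts the signals.* Let $y_1=(\delta/2)\log n$ and $\tau\in[\tau_0/e,\tau_0]$. Since $\Lambda(g)=0$, Lemma B.2(i) gives
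$$B_\tau(y_1)\ge D_\tau(y_1)\ge\exp\{(\delta^2/8-o(1))\log^2n\}.$$
Hence $s_\tau(y_1)\ge\kappa$ by part (iv). A signal exceeds $y_1$ in absolute value with probability at least $n^{-\delta/8+o(1)}$. By a Chernoff bound, with probability at least $1-n^{-2}$ the event $\mathcal E_n$ holds and at least $n^{1-\beta-\delta/4}$ signals do so. On this event, (7) and parts (ii) and (iii) yield
$$n^{1-\beta-\delta/2}\le\sum_ls_\tau(X_l)\le n^{1-\beta+\delta/2}\qquad(\tau_0/e\le\tau\le\tau_0).$$

Let $J=\lfloor1/\delta\rfloor-1$. For $1\le j\le J$, put $d_j=n^{j\delta-1}$ and $\tau_j=\tau_0e^{-d_j}$. Integrating the last display in $\log\tau$ shows that $\ell_j=L(\tau_j)/L(\tau_0)$ satisfies
$$\ell_j\le1\ \text{ for all }j,\qquad\ell_j=1-o(1)\ \text{ for }j\le k-1,\qquad\ell_j\le e^{-n^{\delta/2}}\ \text{ for }j\ge k+2.\tag{8}$$

*The weights.* Let $F=B_{\tau_0}-1$. By Lemma B.2(i), $F(x)/x^2$ is increasing for $x>0$. We first bound $F(t_1)$ from below.

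Put $M=\mathbb E[\tau_0^2V^2;\tau_0|V|\le1]$. Monotonicity of $g$ and part (iv) give
$$M\ge\frac{2g(1/\tau_0)}{3\tau_0}\ge\frac{2\kappa}3\,\mathbb P(\tau_0|V|>1).$$
For $|u|\le1$ we have $K_x(u)-1\ge(x^2/4-1/2)u^2$. Therefore, for some $c>0$,
$$F(t_1)\ge\Big(\frac{t_1^2}4-\frac12-\frac3{2\kappa}\Big)M\ge M\ge c\tau_0^2.\tag{9}$$

Set $f_1=F(t_4)$ and $f_j=F(t_{j+3})-F(t_{j+2})$ for $j\ge2$, so that $\sum_{j\le l}f_j=F(t_{l+3})$. Take $w_0=1$ and $w_j=f_j/d_j$.

For $x\le y_0$ and $j\ge1$, (7) gives $D_{\tau_j}(x)/a-1=-d_j(1+o(1))$. Thus
$$\frac{W^\circ(x)}{aL(\tau_0)}=F(x)-(1+o(1))\sum_{j=1}^Jf_j\ell_j.$$
By (7)–(9), the sum lies between $(1-o(1))F(t_{k+2})$ and $(1+o(1))F(t_{k+4})$. Monotonicity of $F(x)/x^2$ gives
$$F(t_{k+1})\le\tfrac{k+1}{k+2}F(t_{k+2}),\qquad F(t_{k+5})\ge\tfrac{k+5}{k+4}F(t_{k+4}).$$
Since $k\le1/\delta$, this proves (6).

#### The design when $\Lambda(g)>0$

Take $a=1$ and $J=\lfloor1/(2\delta)\rfloor$. Since $D_{1/2}(t_1)\to\infty$, we can choose $\tau_j<1/2$ with
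$$D_{\tau_j}(t_{j+2})=1,\qquad1\le j\le J.$$
All moments of $V$ are finite. For every $\varepsilon>0$, Lemma B.2(v) therefore gives $B_\tau(t_{J+2})\le2$ for all $\tau\le n^{-\varepsilon}$. Hence $\theta:=\min_j\tau_j^3=n^{-o(1)}$. The power series in part (i) gives
$$D_{\tau_j}(t_{j+1})\le1-\theta,\qquad D_{\tau_j}(t_{j+3})\ge1+\theta.\tag{10}$$
For $j<J$, compare the second inequality with $D_{\tau_{j+1}}(t_{j+3})=1$. Part (ii) gives
$$d_j:=\log\frac{\tau_j}{\tau_{j+1}}\ge\frac{\log(1+\theta)}{1+t_{j+3}^2/4}=n^{-o(1)}.$$

*The centered likelihood counts the signals.* The function $\psi_j=d_j^{-1}\log(B_{\tau_j}/B_{\tau_{j+1}})$ is an average of scores $s_\tau$. So it is nondecreasing in $|x|$, it lies between $-1$ and $x^2/4$, and $\psi_j(2)-\psi_j(1)\ge n^{-o(1)}$. Let $e_j=(n-1)\mathbb E\psi_j(Z_1)$.

By Bernstein's inequality for sub-exponential variables and a Chernoff bound, the following hold together with probability at least $1-n^{-2}$:

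- the event $\mathcal E_n$ occurs;
- $|\sum_l\psi_j(Z_l)-e_j|\le\sqrt n\log n$ for all $j<J$;
- at least $np/10$ signals have $1/2\le|Z_l|\le1$, and hence $|X_l|\ge2$.

On this event, each signal contributes between $0$ and $O(\log^2n)$ to $\sum_l\{\psi_j(X_l)-\psi_j(Z_l)\}$. Each signal in the third item contributes at least $\psi_j(2)-\psi_j(1)$. Since $\beta\le1/2-9\delta$, we obtain
$$n^{1-\beta-\delta/2}\le S_j:=\sum_l\psi_j(X_l)-e_j\le n^{1-\beta+\delta/2}.$$

*The weights.* Take $w_1=1$ and $\log(w_{j+1}/w_j)=d_j(e_j+n^{1-j\delta})$. Then
$$\log\frac{w_{j+1}L(\tau_{j+1})}{w_jL(\tau_j)}=d_j(n^{1-j\delta}-S_j).$$
This is at least $\sqrt n$ for $j\le k-1$, and at most $-\sqrt n$ for $j\ge k+2$. So the indices $k,k+1,k+2$ carry all but a fraction $Je^{-\sqrt n}$ of $\sum_jw_jL(\tau_j)$.

For these three indices, (10) gives $D_{\tau_j}(t_{k+1})\le1-\theta$ and $D_{\tau_j}(t_{k+5})\ge1+\theta$. For every index, $|D_{\tau_j}-1|\le n$ at both points. Since $nJe^{-\sqrt n}=o(\theta)$, this proves (6). ∎

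## D. Proofs for Section 6

Here $a$ and $\nu$ do not depend on $n$. For a deterministic $\tau_+=\tau_{+,n}\le1$, put
$$\tau_-=\tau_+e^{-1/\log n},\qquad\psi=\log(B_{\tau_+}/B_{\tau_-}),$$
$$H^2=\int(\sqrt{m_{\tau_+}}-\sqrt{m_{\tau_-}})^2=\int m_{\tau_+}(1-e^{-\psi/2})^2.$$
By Lemma B.2(iii), $\psi$ is nondecreasing on $[0,\infty)$ and $\psi(2)-\psi(1)\ge c\tau_+^2/\log n$. So $|\psi|$ is at least half this bound throughout $[0,1]$ or throughout $[2,3]$. As $m_{\tau_+}\ge B_1(0)\varphi$, it follows that
$$H^2\ge c'\tau_+^4/\log^2n.\tag{11}$$

The next lemma is a version of the prior mass argument of Ghosal et al. (2000), with monotone likelihood ratio replacing the construction of tests.

**Lemma D.1.** *Consider a sequence with exponent $\beta$, and suppose $H^2\ge n^{-\beta+\varepsilon}$ for some $\varepsilon>0$. Let $0\le n_0\le n/2$, and let $\pi$ be the probability measure proportional to $\prod_{j\le n_0}B_\tau(Z_j)\,\nu(d\tau)$. Outside an event of probability at most $4n^{-2}$,*
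$$\pi(0,\tau_-]\ge1/n\quad\Longrightarrow\quad\langle\mathbf 1\{\tau\ge\tau_+\}\rangle_{\mathbf X}\le\exp(-n^{1-\beta}).$$

*Proof.* Condition on $Z_1,\dots,Z_{n_0}$ and assume $\pi(0,\tau_-]\ge1/n$. Let $\bar\pi$ be $\pi$ conditioned on $(0,\tau_-]$. Let $\tilde L(\tau)=\prod_{j>n_0}B_\tau(Z_j)$, which has $N\ge n/3$ factors.

For $\tau'<\tau''$ and $\alpha>0$, both $f=(B_{\tau''}/B_{\tau'})^\alpha$ and $B_{\tau'}$ are nondecreasing in $|z|$, and $\mathbb EB_{\tau'}(Z)=1$. Chebyshev's association inequality gives $\mathbb Ef(Z)\le\int fm_{\tau'}$. The right side equals $1$ for $\alpha=1$. It equals $1-H^2/2$ for $\alpha=1/2$ and $(\tau',\tau'')=(\tau_-,\tau_+)$.

By Markov's inequality, with probability at least $1-3n^{-2}$,
$$\int_{\tau\ge\tau_+}\frac{\tilde L(\tau)}{\tilde L(\tau_+)}\,d\pi\le n^2,\qquad\frac{\tilde L(\tau_+)}{\tilde L(\tau_-)}\le n^4e^{-NH^2},\qquad\int\frac{\tilde L(\tau_-)}{\tilde L(\tau)}\,d\bar\pi\le n^2.$$
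By Jensen's inequality, the third bound implies $\tilde L(\tau_-)\le n^3\int\tilde L\,d\pi$. Therefore $\langle\mathbf 1\{\tau\ge\tau_+\}\rangle_{\mathbf Z}\le n^9e^{-NH^2}$.

On $\mathcal E_n$, Lemma B.2(i) gives $1\le L_{\mathbf X}/L_{\mathbf Z}\le\exp\{O(np\log^2n)\}$ uniformly in $\tau$. Since $NH^2\ge n^{1-\beta+\varepsilon}/3$, the claim follows. ∎

### D.1. Proof of Theorem 6.1

Fix $\gamma$ with $\beta_1<\gamma<\min(5\beta_1/4,\beta_2)$, and fix $\gamma'\in(\gamma,\beta_2)$. Put $x=t(\gamma)$ and $x'=t(\gamma')$. Since $D_\tau(x)\to\infty$ for each fixed $\tau$, there is $\tau_+\to0$ with $D_{\tau_+}(x)=a/2$.

*Half the noise already puts mass below $\tau_-$.* We have $B_{\tau_+}(x)=a/(2\tau_+)\to\infty$. Log-convexity and $B_{\tau_+}(0)<1$ give $B_{\tau_+}(x')\ge B_{\tau_+}(x)^{x'/x}$, so $D_{\tau_+}(x')\to\infty$. By Lemma B.2(ii),
$$D_{\tau_-}(x')\ge D_{\tau_+}(x')/e\ge2a.$$
Apply (3) at sample size $\lceil n/2\rceil$, with an exponent in $(\gamma',\beta_2)$. This is the step that needs the same hyperprior at both sample sizes. With $n_0=\lceil n/2\rceil-1$, it shows that $\int D_\tau(x')\,d\pi\le a$ with probability tending to one. On that event, $\pi(0,\tau_-]\ge1/2$.

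*The two scales are separated.* We claim that $H^2\ge n^{-4\gamma/5-o(1)}$. If $\tau_+\ge n^{-\gamma/5}$, this follows from (11).

Otherwise, every $\tau\in[\tau_-,\tau_+]$ satisfies
$$B_\tau(x)\ge B_{\tau_+}(x)/e\ge an^{\gamma/5}/(2e),\qquad\cosh(\tau v_0x)=1+o(1).$$
Lemma B.2(iii) and (iv) give $\psi\ge\kappa/\log n$ on $[x,x+1]$. Moreover,
$$\int_x^{x+1}m_{\tau_+}\ge B_{\tau_+}(x)\varphi(x+1)\ge n^{-4\gamma/5-o(1)}.$$
This proves the claim.

*Conclusion.* Since $4\gamma/5<\beta_1$, Lemma D.1 applies. With probability tending to one,
$$\langle D_\tau(x)\rangle_{\mathbf X}\le a/2+\sqrt{2\pi}\,g(0)n^\gamma\exp(-n^{1-\beta_1})<a,\tag{12}$$
so $T_n\ge t(\gamma)$. Apply Lemma B.1(b) and let $\gamma\uparrow\min(5\beta_1/4,\beta_2)$. ∎

### D.2. Proof of Theorem 6.2

Here $a=1$, $\nu$ is the standard exponential law, and $g(u)\asymp(1+|u|)^{-5}$. We verify Lemma B.1(d) with limit $5\beta/4$.

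*Lower bound on the threshold.* Let $\beta<\gamma<5\beta/4$. Take $\tau_+=n^{-\alpha}$ with $\gamma/5<\alpha<\beta/4$. Lemma B.2(v) gives
$$D_{\tau_+}(t(\gamma))\le2\tau_++n^{\gamma-5\alpha+o(1)}\to0.$$
By (11), Lemma D.1 applies with $n_0=0$, and $\nu(0,\tau_-]\ge1/n$. The argument for (12) gives $\mathbb P(T_n<t(\gamma))\le4n^{-2}=o(p_n)$.

*Upper bound on the threshold.* Let $\gamma>5\beta/4$. Take $\tau_1=n^{-\alpha}$ with $\beta/4<\alpha<\gamma/5$. By Lemma B.2(i),
$$D_{\tau_1}(t(\gamma))\ge n^{\gamma-5\alpha-o(1)}\to\infty.$$
It therefore suffices to show that the odds of $(0,\tau_1]$ against $I=[2\tau_1,3\tau_1]$ under $\langle\cdot\rangle_{\mathbf X}$ tend to zero in probability. Factor $L_{\mathbf X}=L^0L^1$ into its null and signal coordinates.

*Analysis of $L^1$.* For $\tau\le\tau'\le3\tau_1$, every observation satisfies
$$\log\frac{B_{\tau'}(X_j)}{B_\tau(X_j)}\ge\log\frac{B_{\tau'}(0)}{B_\tau(0)}\ge\log B_{3\tau_1}(0)=-o(1).$$
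By Lemma B.2(iv), $s_\tau(t(\gamma))\ge\kappa$ on $[\tau_1,3\tau_1]$. So if $\tau\le\tau_1$, $\tau'\in I$ and $|X_j|\ge t(\gamma)$, the log ratio is at least $\kappa\log2-o(1)$. The proportion of signals with $|X_j|\ge t(\gamma)$ converges in probability to $1-\Psi(C\gamma/\beta)>0$. Hence, for some $c>0$ and with probability tending to one,
$$\inf_IL^1\ge e^{cnp}\sup_{(0,\tau_1]}L^1.\tag{13}$$

*Analysis of $L^0$.* Write $B_\tau(Z)-1=U_1+U_2$, where $U_1$ and $U_2$ are the parts of $\mathbb E_V[K_Z(\tau V)-1]$ from $\tau|V|\le1$ and $\tau|V|>1$. For $|u|\le1$,
$$\mathbb E(K_Z(u)-1)^2=\cosh(u^2)-1\le u^4.$$
Minkowski's inequality gives $\mathbb EU_1^2\le\tau^4(\mathbb EV^2)^2$. Also $\mathbb E|U_2|\le2\mathbb P(\tau|V|>1)=O(\tau^4)$.

For small $\tau$ we have $B_\tau\ge1/2$. Then $B_\tau-1-\log B_\tau$ is at most a constant times
$$\min\{(B_\tau-1)^2,|B_\tau-1|\}\le4U_1^2+2|U_2|.$$
Since $\mathbb EB_\tau(Z)=1$, we conclude that $\mathbb E[-\log B_\tau(Z)]=O(\tau^4)$.

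Let $\bar\nu$ be $\nu$ conditioned on $I$, and let $U=-\int\log L^0\,d\bar\nu$. Jensen's inequality gives $e^{-U}\le\int L^0d\bar\nu$. Thus $\mathbb Ee^{-U}\le1$, and so $\mathbb EU^-\le1$. Consequently,
$$\mathbb EU^+\le1+O(n\tau_1^4)=o(np).$$
Finally, $\int L^0d\nu$ has mean one. By (13), the required odds are at most
$$e^{-cnp}\,\frac{e^{U}}{\nu(I)}\int L^0d\nu=\exp\{-cnp+o_{\mathbb P}(np)\}\to0.$$
Hence $\mathbb P(T_n<t(\gamma))\to1$ for every $\gamma>5\beta/4$. Lemma B.1(d) completes the proof. ∎
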